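# A Higher-Order Liapunov Theorem for Polynomial $n$-Set Functions

Claude

*Autonomous unpublished manuscript*

Liapunov's theorem is extended to finitely many measures on powers of an interval that have atomless marginals and give no mass to the diagonals. A randomized assignment with probabilities bounded away from zero is replaced by a partition into finitely many intervals so that each odd moment of the error vanishes and each even moment is rotation invariant. The linear conditions on these moments that can always be met with small error are completely determined. It follows that, for every $n$, finitely many polynomial $n$-set functions can be made exactly symmetric by one partition, which is false for continuous functions.

## 1. INTRODUCTION

The replacement of a randomized decision by a choice of sets is basic to the theory of set functions. Liapunov's theorem [13], in the form given in [10], states that a randomized assignment of the points of an atomless space to $n$ classes can be replaced by a partition without changing any of finitely many integrals. For constant probabilities on an interval, finitely many subintervals suffice [1, 15]. Morris [14] and Corley [5] based their optimality conditions for functions of one set and of $n$ sets on Liapunov's theorem. However, the theorem concerns additive functions, and it already fails for double integrals over $S\times S$. An approximate replacement remains possible, as in [2], but it does not preserve equality constraints. Equality constraints and partition constraints, which occur in regional design [6], were left for future work in [5].

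The exact results known for nonadditive functions are topological. One continuous function of an interval, vanishing on degenerate intervals, can be equalized on $n$ parts for every $n$ [3]. Several continuous set functions can be equalized when $n$ is a prime power; see [11] and the discussion of other $n$ in [9]. The closest precedent for polynomials is the proof by Dol'nikov and Karasev [8] of the Gromov–Milman conjecture: a homogeneous polynomial in sufficiently many variables is rotation invariant on some subspace of prescribed dimension. That theorem produces real linear combinations of functions, and it does not produce sets.

In this paper an exact Liapunov theorem is obtained for moments of every order and for every $n$. The problem is stated in Section 2, and two lemmas are proved in Section 3. In Section 4 the error of replacing a randomized assignment by a partition is made rotation invariant in any finite list of moments, under the hypotheses given in the abstract, and a converse is proved. In Section 5 it is deduced that finitely many polynomial set functions depend only on the measures of intersections on a suitable finite algebra, whose atoms have arbitrary prescribed positive measures. A class of equality constraints is also shown to be solvable by partitions without a regularity assumption.

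## 2. PRELIMINARIES

Let $I=[0,1)$, let $\lambda$ be Lebesgue measure, let $n\geqslant 2$, and put
$$W=\{z\in R^n: z_1+\cdots+z_n=0\}.$$
Functions on $I$ are bounded and Borel measurable. Norms on finite-dimensional spaces are fixed arbitrarily and written $|\cdot|$.

DEFINITION 2.1. A *kernel* of degree $k\geqslant1$ is a finite signed Borel measure $\nu$ on $I^k$ such that each one-dimensional marginal of $|\nu|$ is atomless. It is *diffuse* if also $|\nu|\{x: x_a=x_b\}=0$ whenever $a\ne b$.

Every integrable density on $I^k$ defines a diffuse kernel, but singular measures are also allowed.

DEFINITION 2.2. A *lottery* is a function $p=(p_1,\dots,p_n)$ on $I$ with $p_i\geqslant0$ and $\sum p_i=1$. It is *positive* if $\inf p_i>0$ for each $i$. A partition $(S_1,\dots,S_n)$ of $I$ is identified with the lottery $\chi=(\chi_{S_1},\dots,\chi_{S_n})$. It is an *interval partition* if each $S_i$ is a finite union of intervals.

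DEFINITION 2.3. If $f$ takes values in a finite-dimensional space $U$, its *moment* with respect to a kernel $\nu$ of degree $k$ is
$$\nu[f]=\int f(x_1)\otimes\cdots\otimes f(x_k)\,d\nu\ \in U^{\otimes k}.$$
Given an inner product on $W$, a tensor in $W^{\otimes k}$ is *isotropic* if it is fixed by the orthogonal group $O(W)$.

The next result is the first fundamental theorem for the orthogonal group [17].

RESULT 2.4. For odd $k$ the only isotropic tensor is $0$. For even $k$ the isotropic tensors are spanned by the tensors obtained from $M^{\otimes k/2}$ by permuting the $k$ places, where $M=\sum_r b_r\otimes b_r$ for an orthonormal basis $(b_r)$ of $W$.

The Borsuk–Ulam theorem for groups of prime power order is needed in the following form (see [4, 8]). Here $V^G$ denotes the subspace of vectors fixed by $G$.

LEMMA 2.5. *Let $G$ be a finite $2$-group and $V$ a finite-dimensional real representation of $G$. There is a compact metric space $\Sigma$ on which $G$ acts freely, namely the join of sufficiently many copies of $G$, such that every continuous equivariant map $\Sigma\to V$ takes a value in $V^G$.*

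Let $p$ be a positive lottery, and let $L_k\subset W^{\otimes k}$, $k=1,\dots,d$, be linear subspaces. Given $\varepsilon>0$ and diffuse kernels $\nu_1,\dots,\nu_m$ of degrees $k_j\leqslant d$, the problem is to find a partition $\chi$ such that
$$\nu_j[\chi-p]\in L_{k_j},\qquad |\nu_j[\chi-p]|<\varepsilon,\qquad j=1,\dots,m. \tag{1}$$
The classical case is $d=1$, $L_1=\{0\}$. A constraint of degree at least two has zero derivative at $p$, so (1) cannot be solved by linearizing there.

## 3. AVERAGING AND ROUNDING

The first lemma converts invariance under a $2$-group into isotropy. It is a multilinear version of the averaging over wreath products used in [8]. A group acting on a finite set $Y$ acts on $R^Y$ by permuting coordinates.

LEMMA 3.1. *For every inner product on $W$ and every $d\geqslant0$ there are a finite $2$-group $G$, a finite $G$-set $Y$, and a linear surjection $\pi:R^Y\to W$ such that $\pi^{\otimes k}$ maps $G$-invariant tensors to isotropic tensors for $1\leqslant k\leqslant d$.*

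*Proof.* Write $\pi z=\sum_y z_ya_y$. The invariant tensors are spanned by the sums of basis tensors over the orbits of $G$ in $Y^k$. Hence it suffices to find vectors $a_y$ spanning $W$ such that
$$\tau_O=\sum_{(y_1,\dots,y_k)\in O}a_{y_1}\otimes\cdots\otimes a_{y_k}$$
is isotropic for each orbit $O\subset Y^k$, $k\leqslant d$. For $d=0$ take a basis of $W$ and the trivial group.

Suppose that $G$, $Y$, and $(a_y)$ have been found for $d-1$. Let $\tau$ be the finite list of the tensors $\tau_O$, $O\subset Y^d$. The Haar average of $\tau$ over $O(W)$ is a list of isotropic tensors, and it lies in the convex hull of the compact orbit of $\tau$. It therefore equals a finite convex combination $\sum_{l\in A}\alpha_l\rho_l\tau$ with $\rho_l\in O(W)$. By adding terms of weight zero, we may take $A$ to be a cyclic group whose order is a power of $2$. Put
$$G'=G^A\rtimes A,\qquad Y'=A\times Y,\qquad a'_{(l,y)}=\alpha_l^{1/d}\rho_la_y.$$
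Here $G^A$ acts independently on the copies of $Y$, and $A$ permutes the copies by translation. The new vectors span $W$.

Consider an orbit of $G'$ in $(Y')^k$, $k\leqslant d$. If the $k$ entries of its members lie in a single copy of $Y$, its sum is $\sum_l\alpha_l^{k/d}\rho_l\tau_O$ for an orbit $O\subset Y^k$. This is isotropic by induction if $k<d$, and by the choice of $\alpha_l,\rho_l$ if $k=d$.

Otherwise the orbit is a union of orbits of $G^A$, each involving at least two copies of $Y$. Up to a permutation of places, the sum over such an orbit is a tensor product of multiples of tensors $\rho_l\tau_O$ of degree less than $d$. It is isotropic by induction. ∎

A normalization of the kernels is next made. Let $\sigma$ be the sum of $\lambda$ and all one-dimensional marginals of $|\nu_1|,\dots,|\nu_m|$, scaled to have mass one. Its distribution function is an increasing homeomorphism of $I$, so it preserves interval partitions and diffuse kernels. After this change of variable, each marginal is at most a constant multiple of $\lambda$. This is assumed through the proof of Theorem 4.1. For scalar functions with a common bound, changing one factor at a time then gives
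$$\Big|\int\prod_a g_a(x_a)\,d\nu_j-\int\prod_a g'_a(x_a)\,d\nu_j\Big|\leqslant C\sum_a\|g_a-g'_a\|_1, \tag{2}$$
where $C$ depends only on the kernels and the bound.

DEFINITION 3.2. A *family* on a compact metric space $\Sigma$ is a uniformly bounded collection $(f_s)_{s\in\Sigma}$ of functions from $I$ to a finite-dimensional space such that $s\mapsto f_s$ is continuous in $L_1(\lambda)$.

By (2), the moments of a family depend continuously on $s$. The next lemma is the familiar approximation by random rounding, made continuous in a parameter.

LEMMA 3.3. *Let $(q_s)$ be a family of lotteries, $(e_s)$ a family with values in $R^Y$, and $\delta>0$. There is a family $(\chi_s)$ of interval partitions such that, with $\eta_s=\chi_s-q_s$,*
$$\Big|\int g_1(x_1)\cdots g_{k_j}(x_{k_j})\,d\nu_j\Big|<\delta \tag{3}$$
*for all $s$ and $j$, whenever each $g_a$ is a coordinate of $e_s$ or of $\eta_s$ and at least one is a coordinate of $\eta_s$.*

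*Proof.* Divide $I$ into $N$ equal intervals, called cells, and let $\bar q_s$ be obtained by averaging $q_s$ on each cell. Attach independent uniform random variables $\theta_c\in[0,1)$ to the cells. Let $\chi_s$ assign a point $x$ of the cell $c$ to the $i$th set when
$$\sum_{l<i}\bar q_{s,l}(x)\ \leqslant\ (Nx+\theta_c)\bmod 1\ <\ \sum_{l\leqslant i}\bar q_{s,l}(x).$$
This is an interval partition. Comparison of the thresholds gives
$$\|\chi_s-\chi_{s'}\|_1\leqslant C_n\|q_s-q_{s'}\|_1,$$
with $C_n$ independent of $N$ and $\theta$. Thus $(\chi_s)$ is a family, and by (2) the integrals in (3) are equicontinuous in $s$, uniformly in $N$ and $\theta$.

There are only finitely many kinds of integral in (3), and $\Sigma$ is compact. It therefore suffices to show that each integral tends to zero in probability for fixed $s$ as $N\to\infty$. Since $\bar q_s\to q_s$ in $L_1$, (2) allows $\eta_s$ to be replaced by $\zeta=\chi_s-\bar q_s$.

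For each $x$ the variable $\zeta(x)$ has mean zero and depends only on the $\theta_c$ of the cell containing $x$. Write the expected square of the integral as an integral of an expected product, taken over $2k_j$ points with respect to $\nu_j\times\nu_j$. The expected product is uniformly bounded. By independence it vanishes when the points lie in distinct cells. Hence the expected square is at most a constant times
$$(|\nu_j|\times|\nu_j|)\{\text{two of the }2k_j\text{ coordinates differ by at most }1/N\}.$$
This tends to the measure of the set where two coordinates coincide. That measure is zero, by diffuseness for two coordinates of the same factor and by the atomless marginals for coordinates of different factors. ∎

## 4. THE HIGHER-ORDER LIAPUNOV THEOREM

The main result is now established. If (1) had no solution, rounding could be used to move any family off the set of functions with isotropic moments, while changing its moments arbitrarily little. Finitely many such moves lead to a contradiction with Lemma 2.5. The use of successively smaller moves is borrowed from the theory of $Z$-sets [16].

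THEOREM 4.1. *Let $p$ be a positive lottery, let $\nu_1,\dots,\nu_m$ be diffuse kernels of any degrees, and let $\varepsilon>0$. For every inner product on $W$ there is an interval partition $\chi$ such that each $\nu_j[\chi-p]$ is isotropic and has norm less than $\varepsilon$. In particular, $\nu_j[\chi-p]=0$ whenever $\nu_j$ has odd degree.*

*Proof.* For $f:I\to W$ let $D(f)$ be the sum over $j$ of the distances from $\nu_j[f]$ to the subspace of isotropic tensors. Then $D$ is continuous along families, and
$$D(f)>0\quad\text{implies}\quad D(cf)>0\qquad\text{for all }c>0. \tag{4}$$
Assume the contrary of the theorem, i.e., that for interval partitions $\chi$
$$\max_j|\nu_j[\chi-p]|<\varepsilon\quad\text{implies}\quad D(\chi-p)>0. \tag{5}$$

Take $G$, $Y$, and $\pi$ from Lemma 3.1 with $d=\max k_j$, and let $Q:W\to R^Y$ be a linear right inverse of $\pi$. Take $\Sigma$ from Lemma 2.5 for
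$$V=\bigoplus_{j=1}^m(R^Y)^{\otimes k_j}.$$
The action on the compact space $\Sigma$ is free. Hence there are closed sets $C_1,\dots,C_T$ covering $\Sigma$ and continuous functions $\psi_r:\Sigma\to[0,1]$ such that $\psi_r=1$ on $C_r$ and, for each $r$, the translates of $\{\psi_r>0\}$ by distinct elements of $G$ are disjoint.

We show by induction on $r$ that there is a family $(e_s)$ with values in $R^Y$ satisfying
$$e_{gs}=ge_s\qquad\text{for all }g\in G,\ s\in\Sigma, \tag{6}$$
$$D(\pi e_s)>0\qquad\text{for all }s\in C_1\cup\cdots\cup C_r. \tag{7}$$
For $r=0$ take $e_s=0$.

Suppose that $(e_s)$ has been found for $r-1$. Since $p$ is positive and the family is uniformly bounded, there is $t>0$ such that for all $s$
$$q_s=p+t\pi e_s$$
is a lottery and $\max_j|\nu_j[t\pi e_s]|<\varepsilon/2$. Fix $t$, and apply Lemma 3.3 with a number $\delta>0$ to be chosen below. Then $\chi_s-p=t\pi e_s+\eta_s$. Expanding the moments and using (3) shows, for small $\delta$, that $\max_j|\nu_j[\chi_s-p]|<\varepsilon$ for all $s$. From (5),
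$$D(\chi_s-p)>0\qquad\text{for all }s\in\Sigma. \tag{8}$$

Define the family
$$e'_s=e_s+t^{-1}\sum_{g\in G}\psi_r(g^{-1}s)\,gQ\eta_{g^{-1}s}.$$
Reindexing the sum shows that it satisfies (6). For each $s$ at most one of the numbers $\psi_r(g^{-1}s)$ is nonzero. If $s\in C_r$, it is the one with $g=1$, and
$$\pi e'_s=\pi e_s+t^{-1}\eta_s=t^{-1}(\chi_s-p).$$
Thus $D(\pi e'_s)>0$ on $C_r$ by (4) and (8).

It remains to preserve (7) on the earlier sets. For each $s$, either $e'_s=e_s$, or there is $g$ such that, with $u=g^{-1}s$,
$$e_s=ge_u,\qquad e'_s=g\big(e_u+t^{-1}\psi_r(u)Q\eta_u\big).$$
In the expansion of $\nu_j[e'_s]-\nu_j[e_s]$ every term contains a coordinate of $\eta_u$. By (3) the difference has norm at most $K\delta$, where $K$ is independent of $s$ and $\delta$. But $D(\pi e_s)$ is bounded away from zero on the compact set $C_1\cup\cdots\cup C_{r-1}$. So $D(\pi e'_s)>0$ there if $\delta$ is small enough, and the induction is complete.

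For $r=T$ the family satisfies $D(\pi e_s)>0$ on all of $\Sigma$. By (6), the continuous map
$$s\mapsto(\nu_1[e_s],\dots,\nu_m[e_s])\in V$$
is equivariant. Lemma 2.5 gives a point $s$ at which every $\nu_j[e_s]$ is $G$-invariant. By Lemma 3.1 every $\nu_j[\pi e_s]=\pi^{\otimes k_j}\nu_j[e_s]$ is then isotropic. Hence $D(\pi e_s)=0$, a contradiction. ∎

The even isotropic tensors cannot be removed from the conclusion. In fact, Theorem 4.1 accounts for all the cases in which (1) is always solvable.

THEOREM 4.2. *For a positive lottery $p$ and linear subspaces $L_k\subset W^{\otimes k}$, $k=1,\dots,d$, the following are equivalent.*

(a) *Problem (1) is solved by an interval partition for every $\varepsilon>0$ and every finite list of diffuse kernels of degree at most $d$.*

(b) *The same holds with measurable partitions allowed.*

(c) *There is an inner product on $W$ for which each $L_k$ contains all isotropic tensors of degree $k$.*

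*Proof.* Theorem 4.1 shows that (c) implies (a), and (a) implies (b). Assume (b). Let the list consist of $\lambda$ and the kernels with densities
$$\prod_{\{a,b\}\in P}\min(x_a,x_b),$$
where $P$ runs over the pairings of $\{1,\dots,k\}$ for even $k\leqslant d$. Let $\chi$ solve (1) with $\varepsilon$ so small that every $S_i$ has positive measure. Put $f=\chi-p$ and $h(t)=\int_t^1f\,d\lambda$. Then
$$M=\iint\min(x,y)\,f(x)\otimes f(y)\,dx\,dy=\int_0^1h(t)\otimes h(t)\,dt$$
is positive semidefinite.

Suppose that $(\phi\otimes\phi)(M)=0$ for a nonzero functional $\phi$ on $W$. Then $\phi(h)=0$, so $\phi(f)=0$ almost everywhere. Write $\phi(z)=\sum c_lz_l$, where the $c_l$ are not all equal, and choose $i$ with $c_i$ largest. On $S_i$ we have $\phi(f)=c_i-\sum c_lp_l>0$, a contradiction.

Thus $M$ is positive definite, and $M=\sum b_r\otimes b_r$ for a basis $(b_r)$ of $W$. Take the inner product making this basis orthonormal. The moments of $f$ for the listed kernels of even degree $k$ are the permutations of $M^{\otimes k/2}$. They belong to $L_k$, and Result 2.4 gives (c). ∎

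## 5. EQUALITY AND PARTITION CONSTRAINTS

Consequences for $n$-set functions are next obtained. Let $(X,\mathscr A,\mu)$ be an atomless probability space. A *kernel over $\mu$* is a finite signed measure $\nu$ on a power $X^k$ such that the one-dimensional marginals of $|\nu|$ are absolutely continuous with respect to $\mu$. Diagonals may now have mass. A *polynomial $n$-set function* is a constant plus a finite sum of terms $\nu(S_{i_1}\times\cdots\times S_{i_k})$, with each $\nu$ a kernel over $\mu$.

THEOREM 5.1. *Let $\nu_1,\dots,\nu_m$ be kernels over $\mu$, of degrees $k_j$, and let $w_1,\dots,w_n>0$ have sum one. There are a measurable partition $(S_1,\dots,S_n)$ of $X$ with $\mu(S_i)=w_i$ and constants $c_{j,P}$ such that*
$$\nu_j(R_1\times\cdots\times R_{k_j})=\sum_Pc_{j,P}\prod_{B\in P}\mu\Big(\bigcap_{a\in B}R_a\Big),\qquad j=1,\dots,m, \tag{9}$$
*whenever each $R_a$ is a union of some of the $S_i$. Here $P$ runs over the partitions of $\{1,\dots,k_j\}$. If $(X,\mu)=(I,\lambda)$, an interval partition can be chosen.*

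*Proof.* There is a measurable map $X\to I$ carrying $\mu$ to $\lambda$. By pushing the kernels forward and pulling the sets back, it suffices to treat $(I,\lambda)$.

Split each kernel according to which coordinates coincide. Each part is the image of a diffuse kernel with one coordinate for each class $B$ of coinciding coordinates. Its value on $\prod_aR_a$ is the value of that diffuse kernel on $\prod_B\bigcap_{a\in B}R_a$. It therefore suffices to prove (9) for diffuse kernels.

For each nonempty set $A$ of coordinates, the marginal $\nu_{j,A}$ of $\nu_j$ is diffuse. Apply Theorem 4.1 to $\lambda$ and all these marginals, with the constant lottery $w$ and the inner product $\langle z,z'\rangle=\sum z_iz'_i/w_i$. Put $f=\chi-w$. Since $\lambda[f]=0$, we have $\lambda(S_i)=w_i$.

For $R=\bigcup_{i\in J}S_i$ write $\chi_R=\lambda(R)+\phi_R(f)$, where $\phi_R(z)=\sum_{i\in J}z_i$. Expansion gives
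$$\nu_j\Big(\prod_aR_a\Big)=\sum_A\Big(\prod_{a\notin A}\lambda(R_a)\Big)\Big(\bigotimes_{a\in A}\phi_{R_a}\Big)\big(\nu_{j,A}[f]\big), \tag{10}$$
where the last factor is the total mass of $\nu_j$ if $A$ is empty. The functional $\phi_R$ is represented by the vector $z^R\in W$ with coordinates $w_i(\chi_J(i)-\lambda(R))$, and
$$\langle z^R,z^{R'}\rangle=\lambda(R\cap R')-\lambda(R)\lambda(R').$$
By Result 2.4, the last factor in (10) is a fixed linear combination, over the pairings of $A$, of products of these quantities. Multiplying out yields (9). ∎

For degree one, (9) is the classical conclusion $\nu_j(S_i)=w_i\nu_j(X)$.

COROLLARY 5.2. *For every $n\geqslant2$ and all polynomial $n$-set functions $F_1,\dots,F_m$ there is a partition with $\mu(S_i)=1/n$ such that*
$$F_j(S_{\sigma(1)},\dots,S_{\sigma(n)})=F_j(S_1,\dots,S_n)\qquad\text{for all }j\text{ and all permutations }\sigma. \tag{11}$$
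*On $(I,\lambda)$ an interval partition can be chosen.*

*Proof.* Apply Theorem 5.1 with $w_i=1/n$ to all the kernels that occur. For $R_a=S_{i_a}$, the right side of (9) depends only on which of the indices $i_a$ are equal. ∎

EXAMPLE 5.3. Suppose that a region carries finitely many population densities and finitely many integrable densities of traffic between pairs of points. It can be divided into any number of measurable districts so that each population is shared equally and, for each kind of traffic, all districts have the same internal traffic and all ordered pairs of distinct districts have the same traffic between them.

Corollary 5.2 does not extend to continuous functions.

EXAMPLE 5.4. Suppose that $n$ is not a prime power. By [12] there is a homeomorphism $\gamma$ of some $R^m$ with $\gamma^n$ the identity and with no fixed point. Let $\mathscr P$ be the set of partitions in $\mathscr A^n$, taken modulo null sets and metrized by the measures of symmetric differences. The cyclic group of order $n$ acts freely on $\mathscr P$ by shifting the indices, and it acts on $R^m$ through $\gamma$.

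The associated bundle over the orbit space of $\mathscr P$ has a metrizable base and contractible fiber $R^m$, so it has a section [7]. Equivalently, there is a continuous $F:\mathscr P\to R^m$ with
$$F(S_2,\dots,S_n,S_1)=\gamma F(S_1,\dots,S_n).$$
Since $\mathscr P$ is closed, $F$ extends continuously to $\mathscr A^n$. No partition satisfies (11) for the coordinates of $F$.

Equality constraints with prescribed values are finally considered. Let $F$ be a polynomial $n$-set function on $(I,\lambda)$, written with diffuse kernels. On partitions such a representation always exists, by the splitting in the proof of Theorem 5.1. Define $F(q)$ for $q:I\to R^n$ by substituting $q_i$ for $\chi_{S_i}$ in the integrals, and fix an inner product on $W$.

DEFINITION 5.5. $F$ has the *mean value property* at $p$ if
$$\int_{O(W)}F(p+\rho f)\,d\rho=F(p)\qquad\text{for all }f:I\to W,$$
where $d\rho$ is Haar probability measure.

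THEOREM 5.6. *Let $F_1,\dots,F_m$ and $H_1,\dots,H_r$ be polynomial $n$-set functions on $(I,\lambda)$ with diffuse kernels. Let $p$ be a positive lottery at which each $H_l$ has the mean value property. For every $\varepsilon>0$ there is an interval partition $\chi$ with*
$$H_l(\chi)=H_l(p),\quad l=1,\dots,r,\qquad |F_j(\chi)-F_j(p)|<\varepsilon,\quad j=1,\dots,m.$$

*Proof.* Expand each function at $p+f$. The result is its value at $p$ plus a linear function of finitely many moments $\nu'[f]$. Each $\nu'$ is obtained from one of the given kernels by multiplying by coordinates of $p$ in some variables and integrating out those variables, so it is diffuse.

Apply Theorem 4.1 to all the $\nu'$, with a tolerance small enough to give the inequalities, and put $f=\chi-p$. Isotropy means that $\nu'[\rho f]=\nu'[f]$ for all $\rho\in O(W)$. Hence $H_l(p+\rho f)=H_l(\chi)$ for all $\rho$. Averaging over $\rho$ gives $H_l(p)=H_l(\chi)$. ∎

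Thus a positive lottery that satisfies such equality constraints, together with strict polynomial inequalities, can be replaced by a feasible partition with nearly the same value of a polynomial objective.

EXAMPLE 5.7. Let $n=3$, let $\omega$ be a primitive cube root of unity, and associate with a lottery $q$ the complex function $u=q_1+\omega q_2+\omega^2q_3$. This identifies $W$ with the complex plane. If a complex measure $\nu$ has an integrable density on $I^k$, the real and imaginary parts of
$$\int u(x_1)\cdots u(x_k)\,d\nu$$
have the mean value property everywhere, because positive powers of $e^{i\theta}$ have mean zero. Hence any $u$ with values in a compact subset of the open triangle with vertices $1,\omega,\omega^2$ can be replaced by a step function with values at the vertices, without changing any of finitely many such integrals.

## 6. REMARKS

The number of intervals in Theorem 4.1 is finite, but no bound for it has been obtained. When $n$ is not a prime power, there is in general no bound in Corollary 5.2 that is independent of the degrees. Indeed, the partitions with at most $N$ intervals form a compact subset of $\mathscr P$, invariant under the shift. By the Stone–Weierstrass theorem, the $m$ functions of Example 5.4 can be approximated there by polynomials so closely that (11) still fails. Whether the number of intervals for a constant lottery can be bounded in terms of $m$, $n$, and the degrees, as it can in the additive case [1, 15], is not settled here.
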